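# κ-Explorer: A Counting Proof of the Near-Minimax Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned transition model of a Markov decision process (MDP) is limited by the state–action pair that has been sampled least relative to its difficulty. The κ-Explorer algorithm of Gu, Mitra and Javidi targets such pairs. Their main theorem states that its worst-case complexity-to-visitation ratio is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of optimal, up to an additive $\widetilde{\mathcal O}(t^{-1/3})$. Their proof analyzes Frank–Wolfe iterations on a smooth surrogate objective.

We prove the theorem by counting, with no surrogate optimization problem, smoothness bound or convergence recursion. Rewards decay with the visit counts, so the total reward still available at any time is finite. Optimistic planning collects it essentially as fast as the minimax allocation would, and one summation by parts turns these two facts into the guarantee. The proof needs no reversibility or spectral gap, and its error term is linear in $\kappa$.

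## I. Introduction

An agent that wants a uniformly accurate model of an unknown MDP must divide its samples unevenly, because some next-state distributions are harder to learn than others. When each distribution can be sampled at will, this is a bandit allocation problem, treated with confidence bounds in [2]. In an MDP, the available allocations are limited by the unknown dynamics.

A standard response is to choose a concave function of the occupancy measure, use its gradient as a reward, and analyze the result as a Frank–Wolfe method [3]–[7]. Gu, Mitra and Javidi [1] apply this approach to the minimax criterion. Their analysis has two stages. First, they show that the empirical occupancy nearly maximizes a surrogate $U_\kappa$, using a smoothness bound, a perturbed Frank–Wolfe recursion, and concentration and coverage lemmas from [3]. Second, they convert the surrogate gap into a minimax bound. Their later Bayesian variant [8] follows the same plan, and we know of no other proof of the theorem.

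In this paper, we compare the algorithm directly with the minimax allocation. The main step is a deterministic inequality that holds for every nondecreasing sequence of positive count vectors (Proposition 1). It replaces both stages above. What remains is to show that an episode delivers the visits that were planned, which follows from the first-step equation for hitting times. The only concentration result we quote is the Azuma–Hoeffding inequality.

Several ingredients have precedents. Summing count-based bonuses along a trajectory is routine in regret analysis [9]. Deducing polynomial decay from a bound on a tail integral is the idea behind Komornik's integral inequalities [10], and Proposition 1 is a discrete argument of that kind. Martingale concentration for Markov chains appears in [11] and, with hitting times, in [12]. Perturbation bounds in terms of hitting times appear in [13], and the $\ell_1$ deviation bound is that of [14]. We prove the versions we use.

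## II. Problem Formulation

We use the setting of [1]. The state and action spaces $\mathcal S,\mathcal A$ have finite sizes $S,A$. We write $i=(s,a)$ for a pair and $P_i=P(\cdot\mid s,a)$ for its unknown next-state distribution. Vectors are indexed by pairs, and inequalities between them are coordinatewise.

For a kernel $p$ and $\eta>0$, the stationary occupancy sets are

$$
\mathcal D^{(p)}:=\Big\{\mathbf d\in\Delta(\mathcal S\times\mathcal A):\ \sum_a d_{s,a}=\sum_i d_i\,p_i(s)\ \ \forall s\Big\},\qquad
\mathcal D^{(p)}_\eta:=\{\mathbf d\in\mathcal D^{(p)}:\mathbf d\ge2\eta\}.
$$

Time starts at $t=1$, in any state. Let $T_i(t)$ count the visits to $i$ before time $t$, and let $\widehat{\mathbf d}(t):=\mathbf T(t)/t$. Let $\widehat P_{t,i}$ be the empirical distribution of the states that followed these visits, taken to be uniform if there were none.

The intrinsic complexity of a pair is

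$$
c_i:=\sum_{s'}\sqrt{P_i(s')\,(1-P_i(s'))}.
$$

As in [1], every $c_i$ is assumed positive, which forces $S\ge2$. By Cauchy–Schwarz, $c_i\le\sqrt{S-1}$. For any nonnegative vector $\mathbf x$, define

$$
V(\mathbf x):=\max_i\frac{c_i}{\sqrt{x_i}}\in(0,\infty],\qquad
V^\star:=\min_{\mathbf d\in\mathcal D^{(P)}}V(\mathbf d).
$$

The aim is to bring $V(\widehat{\mathbf d}(t))$ close to $V^\star$.

## III. κ-Explorer: Algorithm and Main Result

### A. κ-Explorer

We recall the algorithm with the estimators and schedule of [1]. Fix $\delta\in(0,1)$ and put $\delta_t:=3\delta/(\pi^2SAt^2)$, so that $SA\sum_{t\ge1}\delta_t=\delta/2$. The confidence radii are

$$
e_i(t):=S\sqrt{\frac{2\log(2S/\delta_t)}{T_i(t)}},\qquad
b_i(t):=\min\Bigg\{2,\sqrt{\frac{2\log(2^S/\delta_t)}{T_i(t)}}\Bigg\},
$$

where division by zero gives $+\infty$. Let $\widehat c_i(t)$ be the complexity of $\widehat P_{t,i}$, and set

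$$
\widehat c^{\,+}_i(t):=\min\{\sqrt{S-1},\ \widehat c_i(t)+e_i(t)\},\qquad
\mathcal B_t:=\{p:\ \|p_i-\widehat P_{t,i}\|_1\le b_i(t)\ \ \forall i\}.
$$

Episode $m$ has length $\tau_m=\tau_1m^2$ and begins at time $t_m=1+\sum_{l<m}\tau_l$. Thus $m^3/8\le t_m\le\tau_1m^3$. Given a fixed count floor $\epsilon_0>0$, the algorithm computes

$$
r_i(t_m):=\Bigg(\frac{\widehat c^{\,+}_i(t_m)}{\sqrt{\max\{T_i(t_m),\epsilon_0\}/t_m}}\Bigg)^{\kappa},\qquad
(\widetilde P_m,\boldsymbol\psi_m)\in\operatorname*{arg\,max}_{p\in\mathcal B_{t_m},\ \mathbf d\in\mathcal D_\eta^{(p)}}\langle\mathbf r(t_m),\mathbf d\rangle. \tag{1}
$$

It then follows the policy $\pi_m(a\mid s):=\psi_m(s,a)/\sum_{a'}\psi_m(s,a')$ for $\tau_m$ steps. If (1) is infeasible, we let $\pi_m$ be uniform. This never happens on the high-probability event used below.

### B. Main Theorem

**Assumption 1.** The MDP is communicating: from any state, some policy reaches any other state with positive probability.

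**Lemma 1.** *Under Assumption 1, $V^\star$ is finite and attained, and there is $d_{\min}>0$ such that all minimizers satisfy $\mathbf d^\star\ge d_{\min}$.*

This is [1, Lemma 1], and Appendix A recalls its short proof. From now on, $\mathbf d^\star$ is a fixed minimizer and $d_{\min}$ is any constant with this property. For $\kappa>2$, put

$$
\Gamma_\kappa:=\sqrt{\frac{\kappa}{\kappa-2}}\;d_{\min}^{-1/\kappa}.
$$

**Theorem 1.** *Let Assumption 1 hold and let $0<\eta\le d_{\min}/2$. There is a constant $C$, depending only on the MDP, $\eta$, $\tau_1$ and $\epsilon_0$, with the following property. Run κ-Explorer with any $\kappa>2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $M\ge2$ such that*

$$
\zeta_M:=C\kappa\sqrt{\log(2M/\delta)}\;t_M^{-1/3}\le\tfrac12,
$$

*we have*

$$
V(\widehat{\mathbf d}(t_M))\le(1+\zeta_M)\,\Gamma_\kappa V^\star. \tag{2}
$$

*If moreover $\varepsilon\in(0,1)$ and $\kappa\ge\kappa_0:=\max\big\{3,\big\lceil\frac{\log(1/d_{\min})}{\log(1+\varepsilon)}\big\rceil\big\}$, then on the same event and for the same $M$,*

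$$
V(\widehat{\mathbf d}(t_M))\le(1+\zeta_M)\frac{1+\varepsilon}{1-\varepsilon}V^\star
=\frac{1+\varepsilon}{1-\varepsilon}V^\star+\widetilde{\mathcal O}(t_M^{-1/3}). \tag{3}
$$

Inequality (3) is the main theorem of [1]. The condition $\zeta_M\le1/2$ excludes only finitely many episodes, as the burn-in $m_\delta$ does there. Some such condition is necessary, since $V(\widehat{\mathbf d}(t))=\infty$ until every pair has been visited.

## IV. Theoretical Analysis

We begin with a deterministic bound on the reward that any trajectory can collect. We then show that κ-Explorer collects enough reward for this bound to force a small value of $V$.

### A. Reward Counting and Minimax Approximation

For a positive vector $\mathbf N$ of counts, define the ideal reward

$$
g_i(\mathbf N):=\big(c_i/\sqrt{N_i}\big)^\kappa .
$$

**Proposition 1.** *Let $\kappa>2$ and $k<M$. Any positive vectors $\mathbf N_k\le\mathbf N_{k+1}\le\dots\le\mathbf N_M$ satisfy*

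$$
\sum_{m=k}^{M-1}\frac{\langle\mathbf g(\mathbf N_{m+1}),\,\mathbf N_{m+1}-\mathbf N_m\rangle}{\langle\mathbf g(\mathbf N_m),\,\mathbf d^\star\rangle}
\le\Big(\frac{\Gamma_\kappa V^\star}{V(\mathbf N_M)}\Big)^2. \tag{4}
$$

The proof, in Appendix B, bounds the tail sums of the numerators by an integral and then sums by parts.

Each numerator is the reward collected in one episode, valued at the episode's final counts. Each denominator is the reward per step that $\mathbf d^\star$ would earn. An algorithm that keeps pace with $\mathbf d^\star$ therefore makes the left side at least roughly the elapsed time.

### B. Convergence Analysis

From now on, $\mathbf N_m:=\mathbf T(t_m)$, and $\boldsymbol\nu_m:=\mathbf N_{m+1}-\mathbf N_m$ records the visits made in episode $m$. The next lemma says that counts change slowly, complexities are estimated well, and planned visits take place.

**Lemma 2.** *Under the hypotheses of Theorem 1, there is $C_0\ge2$, depending only on the MDP, $\eta$, $\tau_1$ and $\epsilon_0$, such that the following holds with probability at least $1-\delta$. For all $M\ge2$ and $m\le M$ with*

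$$
\xi_m:=C_0\sqrt{\log(2M/\delta)}\,/\,m\le1,
$$

*we have $P\in\mathcal B_{t_m}$ and*

- *(a) $\epsilon_0\le\mathbf N_m\le\mathbf N_{m+1}\le e^{\xi_m}\mathbf N_m$;*
- *(b) $e^{-\xi_m}\mathbf c\le\widehat{\mathbf c}^{\,+}(t_m)\le e^{\xi_m}\mathbf c$;*
- *(c) $\boldsymbol\nu_m\ge e^{-\xi_m}\tau_m\boldsymbol\psi_m$. If $A=1$, this also holds with $\mathbf d^\star$ in place of $\boldsymbol\psi_m$.*

The proof is in Appendix C.

**Proof of Theorem 1.** Take $C:=7\tau_1C_0$, work on the event of Lemma 2, and fix $M$ with $\zeta_M\le1/2$. Let $k$ be the least integer $m\ge1$ with $\xi_m\le1$. We have $e^{-x}\ge1-x$, and $1-3\kappa\xi_m<0$ for $m<k$. Hence

$$
\begin{aligned}
\sum_{m=k}^{M-1}e^{-3\kappa\xi_m}\tau_m
&\ge\sum_{m=1}^{M-1}(1-3\kappa\xi_m)\tau_m\\
&\ge t_M-1-\tfrac32\kappa\tau_1C_0\sqrt{\log(2M/\delta)}\,M^2
\ \ge\ (1-\zeta_M)\,t_M,
\end{aligned} \tag{5}
$$

where the last step uses $M^2\le4t_M^{2/3}$. In particular, $k<M$.

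Let $k\le m<M$ and $\mathbf w:=t_m^{-\kappa/2}\mathbf r(t_m)$. Parts (a) and (b) give

$$
e^{-\kappa\xi_m}\mathbf g(\mathbf N_m)\le\mathbf w\le e^{3\kappa\xi_m/2}\,\mathbf g(\mathbf N_{m+1}).
$$

Since $P\in\mathcal B_{t_m}$ and $\mathbf d^\star\ge2\eta$, the pair $(P,\mathbf d^\star)$ is feasible in (1). Using (c) and then the optimality of $\boldsymbol\psi_m$,

$$
\begin{aligned}
\langle\mathbf g(\mathbf N_{m+1}),\boldsymbol\nu_m\rangle
&\ge e^{-2\kappa\xi_m}\tau_m\langle\mathbf w,\boldsymbol\psi_m\rangle\\
&\ge e^{-2\kappa\xi_m}\tau_m\langle\mathbf w,\mathbf d^\star\rangle
\ \ge\ e^{-3\kappa\xi_m}\tau_m\langle\mathbf g(\mathbf N_m),\mathbf d^\star\rangle .
\end{aligned}
$$

By (5), the left side of (4) is therefore at least $(1-\zeta_M)t_M$. Since $t_MV(\mathbf N_M)^2=V(\widehat{\mathbf d}(t_M))^2$, Proposition 1 gives

$$
(1-\zeta_M)\,V(\widehat{\mathbf d}(t_M))^2\le(\Gamma_\kappa V^\star)^2 .
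$$

This proves (2), because $(1-\zeta)^{-1/2}\le1+\zeta$ for $0\le\zeta\le1/2$.

Now let $\kappa\ge\kappa_0$, so that $d_{\min}^{-1/\kappa}\le1+\varepsilon$. If $A\ge2$, then $d_{\min}\le1/(SA)\le1/4$, and so $\kappa\varepsilon\ge\kappa\log(1+\varepsilon)\ge\log4>4/3$. As $\kappa\ge3$,

$$
(1-\varepsilon)^2\le\Big(1-\frac4{3\kappa}\Big)^2\le1-\frac2\kappa .
$$

Thus $\Gamma_\kappa\le(1+\varepsilon)/(1-\varepsilon)$, and (3) follows from (2). If $A=1$, then (c) and (5) give $\widehat{\mathbf d}(t_M)\ge(1-\zeta_M)\mathbf d^\star$. Hence $V(\widehat{\mathbf d}(t_M))\le(1+\zeta_M)V^\star$, which again implies (3). ∎

## V. Discussion and Conclusion

### A. Specific Choices of κ

The constants in the Frank–Wolfe recursion of [1] contain the factor $\eta^{-\kappa/2}$. Here $C$ does not depend on $\kappa$, so $\kappa$ may be tuned to a known budget. For a fixed instance, $\Gamma_\kappa=1+O(1/\kappa)$ as $\kappa\to\infty$. Taking $\kappa=\lceil t_M^{1/6}\rceil$ in (2) gives, for large $M$ and with probability at least $1-\delta$,

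$$
V(\widehat{\mathbf d}(t_M))\le V^\star+\widetilde{\mathcal O}(t_M^{-1/6}).
$$

### B. Comparison with the Surrogate Analysis

We do not reprove the bound on the surrogate gap [1, Theorem 2], since the main theorem no longer depends on it. The direct comparison with $\mathbf d^\star$ also avoids three conditions that the argument in [1] uses beyond the hypotheses of its main theorem:

1. The maximizer of $U_\kappa$ has all coordinates at least $2\eta$.
2. The empirical occupancy has all coordinates at least $d_{\min}$.
3. The induced chains are reversible and have a uniform spectral gap.

In addition, Lemma 2(c) accounts for the fact that $\boldsymbol\psi_m$ is stationary under the optimistic kernel $\widetilde P_m$, while the data come from $P$. Our constant depends on a hitting-time bound $H$ in place of the spectral gap. The explicit $H$ in Appendix C is exponential in $S$, and we have not tried to optimize it.

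### C. Conclusion

The near-minimax guarantee of κ-Explorer follows from two facts: the planner earns essentially as much as $\mathbf d^\star$, and $x^{-\kappa/2}$ is integrable at infinity. Proposition 1 does not refer to the planner or to how the counts are generated, so it can be applied to any exploration method with the first property.

## Appendix A. Proof of Lemma 1

The uniform policy induces an irreducible chain, so $\mathcal D^{(P)}$ contains a positive vector, at which $V$ is finite. The minimum is attained because $V$ is lower semicontinuous and $\mathcal D^{(P)}$ is compact. Every minimizer satisfies $d_i^\star\ge(c_i/V^\star)^2>0$ for all $i$. ∎

## Appendix B. Proof of Proposition 1

Let $y_m$ be the $m$-th numerator in (4). Let $x_m:=1/\langle\mathbf g(\mathbf N_m),\mathbf d^\star\rangle$ for $k\le m\le M$, and put $x_{k-1}:=0$. The sequence $(x_m)$ is nondecreasing.

Since $u^{-\kappa/2}$ is decreasing, its right-endpoint Riemann sums are at most its integral. For $k\le l<M$, this gives

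$$
\sum_{m=l}^{M-1}y_m
\le\sum_ic_i^\kappa\int_{N_{l,i}}^\infty u^{-\kappa/2}\,du
=\frac2{\kappa-2}\sum_ic_i^2\,g_i(\mathbf N_l)^{1-2/\kappa}
\le\frac{2(V^\star)^2}{\kappa-2}\,x_l^{2/\kappa-1}.
$$

The last step uses $c_i^2\le(V^\star)^2d_i^\star$ and then Jensen's inequality for the concave function $u^{1-2/\kappa}$, with weights $\mathbf d^\star$.

Now sum by parts. Since $u^{2/\kappa-1}$ is also decreasing,

$$
\sum_{m=k}^{M-1}x_my_m
=\sum_{l=k}^{M-1}(x_l-x_{l-1})\sum_{m=l}^{M-1}y_m
\le\frac{2(V^\star)^2}{\kappa-2}\int_0^{x_M}u^{2/\kappa-1}\,du
=\frac{\kappa\,(V^\star)^2}{\kappa-2}\,x_M^{2/\kappa}.
$$

Finally, $1/x_M\ge d_{\min}\max_ig_i(\mathbf N_M)=d_{\min}V(\mathbf N_M)^\kappa$, which yields (4). ∎

## Appendix C. Proof of Lemma 2

We use the Azuma–Hoeffding inequality [15], [16] in the following form. If $Z_1,\dots,Z_n$ are martingale differences and each lies, given the past, in an interval of length $R$, then $\Pr(\sum_qZ_q>x)\le\exp(-2x^2/(nR^2))$ for every $x>0$.

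### A. Preliminaries: Hitting Times

During episode $m$, the visited pairs form a Markov chain with transition matrix

$$
K(i,(s',a')):=P_i(s')\,\pi_m(a'\mid s'),
$$

and $\pi_m\ge2\eta$. Let $p_{\min}$ be the least positive entry of $P$, and fix a pair $j$. By Assumption 1, every pair has a path to $j$ of between $1$ and $S$ steps, each of probability at least $2\eta p_{\min}$. From any pair, the expected time until the next visit to $j$ is therefore at most

$$
H:=S\,(2\eta p_{\min})^{-S}.
$$

Let $h(i)\in[0,H]$ be the expected time to hit $j$ from $i$, with $h(j)=0$. Let $\rho:=1+(Kh)(j)\le H$ be the mean return time to $j$. Both depend on $m$ and $j$, and both are determined when episode $m$ starts. Conditioning on the first step gives

$$
\rho\,\mathbf 1\{i=j\}-1=(Kh)(i)-h(i)\qquad\text{for all }i. \tag{6}
$$

### B. Preliminaries: The Confidence Event

Let $X_1,\dots,X_{\tau_m}$ be the pairs visited in episode $m$. Summing (6) along them gives

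$$
\tau_m-\rho\,\nu_{m,j}=h(X_1)-(Kh)(X_{\tau_m})+\sum_{q=1}^{\tau_m-1}\big[h(X_{q+1})-(Kh)(X_q)\big].
$$

The boundary terms contribute at most $H$. Given the history at the start of the episode, the bracketed terms are martingale differences with $R=H$. So, except with probability $\delta_m$,

$$
\rho\,\nu_{m,j}\ge\tau_m-H-H\sqrt{\tau_m\log(1/\delta_m)/2}. \tag{7}
$$

By a union bound, (7) holds for all $m$ and $j$ with probability at least $1-\delta/2$.

Next, realize the successors of each pair $i$ as an i.i.d. sequence with law $P_i$, read one entry per visit. Let $Q$ be the empirical law of its first $n$ entries. Since $\|Q-P_i\|_1=2\max_{E\subseteq\mathcal S}(Q(E)-P_i(E))$, Azuma–Hoeffding with $R=1$ and a union bound over $E$ give

$$
\Pr\Big(\|Q-P_i\|_1>\sqrt{2\log(2^S/\delta_n)/n}\Big)\le\delta_n .
$$

Sum over $i$ and $n$, and note that $n=T_i(t)\le t$ implies $\delta_t\le\delta_n$. It follows that $P\in\mathcal B_t$ for all $t$, with probability at least $1-\delta/2$.

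We work on the intersection of these two events, and discard the null event that a transition of probability zero occurs.

### C. Core of Proof

Fix $M\ge2$ and write $L:=\log(2M/\delta)\ge1$. For $m\le M$, both $\log(1/\delta_m)$ and $\log(1/\delta_{t_m})$ are $O(L)$. Here and below, implied constants depend only on the MDP, $\eta$ and $\tau_1$, and not on $C_0$. We can therefore choose $C_0\ge\max\{2,(24H\epsilon_0)^{1/3}\}$ so large that each of the finitely many bounds written $O(\sqrt L/m)$ below is at most $\xi_m/4$.

The relative error in (7) is $O(\sqrt L/m)$, so

$$
\rho\,\nu_{m,j}\ge(1-\xi_m/4)\,\tau_m\qquad\text{for all }m\le M\text{ and all }j. \tag{8}
$$

Now fix $m\le M$ with $\xi_m\le1$. In particular, $m\ge C_0$. We will use $1+u\le e^u$ and, for $0\le u\le1/4$, $1-u\ge e^{-2u}$.

*Proof of (a).* There are at least $m/3$ integers $l\in[m/2,m)$. Each has $\xi_l\le2$, so (8) gives $\nu_{l,j}\ge\tau_l/(2H)\ge\tau_m/(8H)$. Hence

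$$
N_{m,j}\ge\frac{m\tau_m}{24H}\ge\epsilon_0,\qquad
\frac{\nu_{m,j}}{N_{m,j}}\le\frac{24H}{m}=O(\sqrt L/m).
$$

This proves (a). The lower bound on the counts also shows that all the radii $b_i(t_m)$ and $e_i(t_m)$ are $O(\sqrt L/m)$.

*Proof of (b).* Let $f(u):=\sqrt{u(1-u)}$. For $u\in(0,1)$ and $v\in[0,1]$,

$$
|f(v)-f(u)|\le\frac{|f(v)^2-f(u)^2|}{f(u)}\le\frac{|v-u|}{f(u)}.
$$

No entry of $P_i$ equals $1$, since $c_i>0$. Its zero entries are estimated exactly, since $i$ has been visited. Summing over the remaining entries gives $|\widehat c_i(t_m)-c_i|=O(b_i(t_m))$. Truncation at $\sqrt{S-1}\ge c_i$ cannot increase the error, so

$$
\big|\widehat c^{\,+}_i(t_m)/c_i-1\big|=O\big(b_i(t_m)+e_i(t_m)\big)=O(\sqrt L/m).
$$

This proves (b).

*Proof of (c).* Define $\widetilde K$ like $K$, with $\widetilde P_m$ in place of $P$. The constraint $\boldsymbol\psi_m\in\mathcal D^{(\widetilde P_m)}$ and the definition of $\pi_m$ say that $\boldsymbol\psi_m\widetilde K=\boldsymbol\psi_m$. Both $P$ and $\widetilde P_m$ lie in $\mathcal B_{t_m}$, so averaging (6) against $\boldsymbol\psi_m$ gives

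$$
\rho\,\psi_m(j)-1=\langle\boldsymbol\psi_m,(K-\widetilde K)h\rangle\le2H\max_ib_i(t_m)=O(\sqrt L/m).
$$

Thus $\rho\,\psi_m(j)\le1+\xi_m/4$. Combining this with (8) eliminates $\rho$:

$$
\nu_{m,j}\ge\frac{1-\xi_m/4}{1+\xi_m/4}\,\tau_m\psi_m(j)\ge e^{-\xi_m}\tau_m\psi_m(j).
$$

If $A=1$, there is only one policy, so $\mathbf d^\star K=\mathbf d^\star$. Averaging (6) against $\mathbf d^\star$ then gives $\rho\,d_j^\star=1$, and (8) yields $\nu_{m,j}\ge e^{-\xi_m}\tau_md_j^\star$. ∎
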